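# Cancelling the Temporal Dependence of Training Data Influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory-specific influence gives identical training examples different values when SGD meets them at different times. We ask how much of this dependence a trainer can cancel by choosing the data order over $K$ epochs, without looking at the data. For analytic, possibly non-convex losses and a fixed total learning rate, we determine the answer up to constants in the exponent, for every log-concave learning-rate schedule. On large datasets, a constant learning rate leaves a dependence of $e^{-\Theta(\sqrt K)}$. With $W$ warm-up epochs and $D$ decay epochs, this becomes $e^{-\Theta(\sqrt{K\min(W,D)})}$. Random reshuffling and its reversed variants leave at least order $K^{-5/2}$. If the order is known before the data are chosen, the optimum is $K^{-3}$ up to logarithmic factors. All bounds are dimension-free and hold both for data value embeddings and for exact leave-one-out retraining. The main tool is a coupling of uniform positions, one in each epoch, that integrates high-degree polynomials exactly.

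## 1 Introduction

**Trajectory-specific influence** measures what an example contributed to one particular training run (Hara et al., 2019). Wang et al. (2024) made it practical through *data value embeddings* and proposed it for applications such as data markets. They emphasize that it can distinguish duplicates that appear at different times.

**The question.** In a market, this means that two people who supply the same example may be paid differently because of a shuffle. Averaging over shuffles restores symmetry, but the average no longer describes the deployed model. The trainer, however, controls the order. An example that is badly placed in one epoch could be compensated in the others. *How nearly can one run give every example a total value that is independent of its positions?*

We define this residual dependence in Section 2. The table gives our results for large datasets.

| Order | Learning-rate schedule | Residual dependence |
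|---|---|---|
| Reshuffling, single shuffle, reversed variants | any | $\Omega(K^{-5/2})$ |
| Best deterministic order | best | $K^{-3}$, up to $\log^3K$ |
| Best random order | constant | $e^{-\Theta(\sqrt K)}$ |
| Best random order | $W$ warm-up, $D$ decay epochs | $e^{-\Theta(\sqrt{K\min(W,D)})}$ |
| Best random order | best | $e^{-\Theta(K)}$ |

**Technical novelty.** An example's value is approximately a quadrature sum, with one node per epoch and weights fixed by the schedule. Every position must be occupied by some example. We therefore need a distribution over accurate quadrature rules in which each node is uniform on its own epoch. We construct it one binary digit at a time. The odd epochs repair the rounding error of the even epochs, and conversely, in a way that keeps every digit unbiased.

**Insights.** Wang et al. observed empirically that the early and late stages of training are especially influential. These stages also limit cancellation. For concave schedules, the optimal exponent is determined by the learning rates of the first and last epochs. Warm-up and decay improve its order of growth only when both are present.

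## 2 Temporal Dependence of an Ordering Scheme

A dataset is a list $\mathcal D=(\ell_1,\dots,\ell_n)$ of losses on $\mathbb R^p$. An *order* consists of $K$ permutations, one per epoch, each cut into consecutive batches of size $B$. A *schedule* consists of positive weights $w_1,\dots,w_K$ with sum one. Starting from $\theta_0=0$, a step in epoch $k$ with batch $\mathcal B_t$ is

$$\theta_{t+1}=\theta_t-\frac{\tau w_k}{n}\sum_{j\in\mathcal B_t}\nabla\ell_j(\theta_t).$$

The total learning rate $\tau>0$ is fixed, and the positive constants $c,C$ depend only on $\tau$. Throughout, $B$ divides $n$, $B\le\sqrt n$, and $n\ge C_0K$ for a large absolute constant $C_0$.

A loss is *admissible* if its gradient extends holomorphically, with norm at most one, to all points of $\mathbb C^p$ at distance less than $2$ from the real ball $\{\|\theta\|\le\tau\}$. The iterates stay in this ball. By Cauchy's estimates, derivatives of any fixed order are uniformly bounded within distance $1$ of it. Logistic regression with features of norm at most $1/2$ is admissible. Convexity is not required.

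Let $\theta_T(\varepsilon)$ be the final parameter when example $i$ has weight $1-\varepsilon$ at every use, and put

$$X_i(\varepsilon)=\frac n\tau\,\partial_\varepsilon\theta_T(\varepsilon).$$

Up to the factor $n/\tau$, the vector $X_i(0)$ is the data value embedding of Wang et al., computed with exact Hessians and summed over epochs. Likewise, $\int_0^1X_i(\varepsilon)\,\mathrm d\varepsilon$ is the exact change caused by removing $i$ from all epochs. We write $X_i$ for either quantity, and every result holds for both. The normalization gives $\|X_i\|\le C$.

**Definition 1 (Temporal dependence).** A *scheme* $\Pi$ is a distribution over orders that does not depend on the data. An *order-free valuation* $V$ assigns a vector $V(\ell_i,\mathcal D)$ that depends only on $\ell_i$ and the multiset of losses. The temporal dependence of $\Pi$ is

$$\Delta(\Pi)=\inf_V\ \sup_{p,\ \mathcal D\text{ admissible}}\Big(\mathbb E_\Pi\max_i\|X_i-V(\ell_i,\mathcal D)\|^2\Big)^{1/2}.$$

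**Discussion.** Small $\Delta$ means that the realized run nearly agrees with an order-free valuation on all examples at once. In particular, it nearly satisfies the requirement of Data Shapley that duplicates be valued equally (Ghorbani and Zou, 2019). Data independence is needed for the definition to be meaningful. Sorting by a hash of the data, for instance, would let $V$ read off the positions.

**Related works (extended version in Appendix A).** Existing work estimates influence along a given trajectory (Hara et al., 2019; Wang et al., 2024; Deng et al., 2026) or averages over batch randomness (Bae et al., 2024). The closest ordering idea is FlipFlop (Rajput et al., 2022). It reverses every second epoch to even out the examples' contributions and thereby accelerate optimization. Proposition 8 shows that such schemes have polynomial temporal dependence. We know of no earlier study of the smallest achievable dependence of individual values on the order.

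## 3 The Optimal Temporal Dependence

### 3.1 Preliminary: A Value as a Quadrature Sum

Put $s_k=w_1+\dots+w_k$ and $J_k=[s_{k-1},s_k]$, with $s_0=0$. Thus epoch $k$ occupies the time interval $J_k\subset[0,1]$. Let $\bar\ell$ be the mean loss. Define its gradient flow $\vartheta$ and the propagator $\Phi$ by

$$\vartheta'=-\tau\nabla\bar\ell(\vartheta),\quad\vartheta(0)=0,\qquad \Phi'=\tau\Phi\,\nabla^2\bar\ell(\vartheta),\quad\Phi(1)=I.$$

The *profile* of example $i$ is $f_i(s)=\Phi(s)\nabla\ell_i(\vartheta(s))$. It is the limiting value of using that example at time $s$.

A *key* is a random vector $(S_1,\dots,S_K)$ with $S_k$ uniform on $J_k$. In the associated *key scheme*, each example $i$ draws an independent copy $(S_{i,k})_k$, and epoch $k$ is sorted by the $k$-th coordinates. Keys with independent coordinates give random reshuffling.

**Proposition 2.** For every key scheme and every admissible dataset,

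$$\Big(\mathbb E\max_i\Big\|X_i-\sum_kw_kf_i(S_{i,k})\Big\|^2\Big)^{1/2}\le C\sqrt{\frac{\log n}{n}}.$$

Moreover, for every $d\ge0$, each $f_i$ is uniformly within $Ce^{-cd}$ of a polynomial of degree at most $d$ on $[0,1]$.

The proof is in Appendix B.1.

### 3.2 The Main Theorem

Write $s_k=\sin^2(\varphi_k/2)$ with $\varphi_k\in[0,\pi]$. The *angular mesh* of the schedule is

$$\delta=\max_k(\varphi_k-\varphi_{k-1}).$$

A schedule is *log-concave* if $w_k^2\ge w_{k-1}w_{k+1}$ for $1<k<K$. This includes constant rates, and linear warm-up followed by linear, exponential or cosine decay toward zero.

**Theorem 3.**

(a) For every schedule and every scheme,
$$\Delta(\Pi)\ge c\,e^{-C/\delta}+\frac{c}{nK^5}.$$
One-dimensional losses that are convex on $[-\tau,\tau]$ already force this bound.

(b) For every log-concave schedule, there is a key scheme with
$$\Delta(\Pi)\le Ce^{-c/\delta}+C\sqrt{\frac{\log n}{n}}.$$
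The valuation $V(\ell_i,\mathcal D)=\int_0^1f_i$ attains this bound.

Since $K\le n$, the two parts show that for log-concave schedules

$$\inf_\Pi\Delta(\Pi)=\exp\big(-\Theta(\min\{1/\delta,\ \log n\})\big)$$

whenever the minimum exceeds a constant.

**Corollary 4.** If the sequence $(0,w_1,\dots,w_K,0)$ is concave, then $\delta\asymp\sqrt{\max(w_1,w_K)}$. In particular, for

$$w_k\propto\min\{k/W,\ 1,\ (K+1-k)/D\},\qquad 1\le W,D\le K/2,$$

Theorem 3 holds with $1/\delta\asymp\sqrt{K\min(W,D)}$. Every schedule satisfies $1/\delta\le K/\pi$.

The calculation is in Appendix B.4.

**Interpretation.** A polynomial of degree $d$ resolves angular distances of about $1/d$. Near the ends of training, this corresponds to time intervals of length only $1/d^2$. Once $d\gg1/\delta$, a profile can concentrate inside one epoch, and the other epochs cannot compensate. Analyticity limits the amplitude of such a profile to $e^{-\Theta(d)}$. Part (b) shows that all components of degree below $c/\delta$ can be cancelled simultaneously.

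**Overview of the remaining sections.** Section 4 constructs the scheme in part (b). Section 5 develops the lower bounds and treats deterministic orders.

## 4 Constructing Balanced Orders

### 4.1 Step 1: Couple the Positions

For a function $h$ on $\mathbb R$, let $\mathrm{TV}(h)$ be its total variation over the whole line.

**Theorem 5.** Let $\mathcal H$ be a finite-dimensional space of functions that vanish outside $[0,K]$ and satisfy

$$\mathrm{TV}(h)\le\tfrac1{10}\|h\|_1<\infty\qquad\text{for all }h\in\mathcal H.$$

There are random variables $U_k$, uniform on $[k-1,k]$ for $k=1,\dots,K$, such that

$$\sum_{k=1}^KF(U_k)=\int_0^KF$$

holds almost surely, simultaneously for all primitives $F$ of functions in $\mathcal H$.

The proof is in Appendix B.2. The difficulty is that correcting an error normally biases the positions. We let each half of the epochs correct only the error made by the other half. Conditionally on its own past digits, that error has mean zero.

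### 4.2 Step 2: Verify the Condition for Polynomials

Let $s(u)$ be the piecewise linear function with $s(k)=s_k$.

**Lemma 6.** There are absolute constants $\gamma,C_1>0$ with the following property. Let the schedule be log-concave, and let $q$ be a polynomial of degree at most $d$, where $1\le d\le\gamma/\delta$. Define $h(u)=w_k^2\,q(s(u))$ on $[k-1,k)$, and $h=0$ outside $[0,K)$. Then

$$\mathrm{TV}(h)\le C_1d\delta\,\|h\|_1.$$

The proof is in Appendix B.3.

**Proof of Theorem 3(b).** Take $d=\lfloor c/\delta\rfloor$, where $c\le\min\{\gamma,1/(10C_1)\}$. If $d=0$, the claim is trivial. Otherwise Theorem 5 applies to the functions of Lemma 6.

Let $P$ have degree at most $d$. On $[k-1,k)$, the function $w_kP(s(u))$ has derivative $w_k^2P'(s(u))$. It therefore differs from a global primitive by a constant on each unit interval. Such constants change both sides of the identity in Theorem 5 equally. Hence the key $S_k=s(U_k)$ satisfies

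$$\sum_kw_kP(S_k)=\int_0^1P\qquad\text{whenever }\deg P\le d.$$

Apply this coordinatewise to the polynomial approximating $f_i$. We obtain $\|\sum_kw_kf_i(S_{i,k})-\int_0^1 f_i\|\le Ce^{-cd}$ for every $i$. Proposition 2 completes the proof. ∎

**Sampling cost.** Each binary digit of a key requires $O(K)$ linear programs of size $O(K)$. With high probability, $O(\log n)$ digits suffice to sort all examples. The keys can be generated before any data are seen.

## 5 Limits of Cancellation

### 5.1 A One-Dimensional Probe

All our lower bounds use the same type of dataset. One example $b$ is a *probe*. Every other example has the linear loss $\ell_j(\theta)=-\sigma_j\theta$, with $|\sigma_j|\le1$.

Write $j\prec_kb$ if $j$ is in an earlier batch than $b$ during epoch $k$. If the probe had zero gradient, it would encounter the parameter $\tau u_k$ in that epoch, where

$$u_k=\frac1n\Big(s_{k-1}\sum_{j\ne b}\sigma_j+w_k\sum_{j\prec_kb}\sigma_j\Big).\tag{1}$$

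**Lemma 7.** Let $(b,\sigma)$ be random and independent of the order, with the multiset $\{\sigma_j\}_{j\ne b}$ fixed. Let $g$ be a real polynomial bounded by one on the complex disc of radius $2+2/\tau$ about zero. If $\sum_kw_kg(u_k)$ has standard deviation $v$, then

$$\Delta(\Pi)\ge c\min\{v,nv^2\}.$$

The bound is witnessed by losses that are convex on $[-\tau,\tau]$.

Appendix C proves the lemma and derives both terms of Theorem 3(a) from it.

### 5.2 Standard Shuffling Schemes

**Proposition 8.** Suppose that each epoch uses, according to a fixed pattern, a member of a pool of independent uniform permutations or its reverse. If $n\ge K^3$, then $\Delta(\Pi)\ge cK^{-5/2}$ for every schedule.

This covers single shuffle, random reshuffling, their FlipFlop versions, and reversal in a Thue–Morse pattern. The proof is in Appendix C.4.

### 5.3 Orders Known in Advance

When $\Pi$ is deterministic, the supremum in Definition 1 lets the data depend on the order. This models contributors who know their positions before submitting data.

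**Theorem 9.** Let $B=1$, let $K$ be even, and let $n\ge K^3$.

(a) Every deterministic order has $\Delta\ge cK^{-3}$, for every schedule.

(b) For the constant schedule, some deterministic order has $\Delta\le CK^{-3}\log^3K$.

The proof is in Appendix D. Exponential cancellation therefore requires the order to be hidden when the data are chosen. For a public order, a better schedule can gain at most a polylogarithmic factor.

## 6 Conclusion and Limitations

A data-independent order can make trajectory-specific values nearly order-free within a single multi-epoch run. The optimal exponent is governed by the angular mesh of the schedule, until the size of the dataset becomes the limiting factor.

**Limitations: the training regime.** We treat SGD with a learning rate that is constant within each epoch. Our constants are not optimized and may grow exponentially with $\tau$. The exponential rates use analyticity and do not cover ReLU networks. We have run no experiments.

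**Potential future work: the finite-sample term.** The two polynomial terms in Theorem 3 match only on a logarithmic scale. Their exact order remains open, as does the logarithmic factor in Theorem 9.

## Appendix A: Extended Related Works

**Data ordering.** GraB (Lu et al., 2022) uses observed gradients to choose orders that optimize faster. Nguyen et al. (2026) show that paired reversal reduces the order sensitivity of an epoch map from quadratic to cubic in the step size. This cancellation, familiar from symmetric splitting methods, is the first step in our proof of Theorem 9(b).

**Random quadrature.** Unbiased rules that are exact on polynomials were studied by Haber (1969). Chopin and Gerber (2022) give a survey and a construction based on control variates. Ercan (2026) obtains equal-weight rules with uniform marginals using randomly rotated spherical designs. These higher-order constructions use several nodes per stratum or adjust the weights, and a data order permits neither. Theorem 5 can also be read as a simultaneous form of joint mixability (Wang and Wang, 2016), which asks for a coupling with constant sum.

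**Sources of the exponents.** Bernstein (1937) showed that $K$ equally weighted nodes on an interval can be exact only up to degree $O(\sqrt K)$. Our peaked-polynomial lower bound follows that tradition. The rate $e^{-\Theta(\sqrt K)}$ also occurs for polynomials with bounded coefficients (Borwein et al., 1999). Güntürk (2005) obtains exponentially small bias in a two-player turn-taking problem, a scalar analogue of our question.

**Borrowed tools.** Our rounding step is systematic sampling (Madow, 1949). Lemma 6 uses the localization method for weighted polynomial inequalities, as in Mastroianni and Totik (2000). Appendix D.3 is a classical metric discrepancy argument in the style of Schmidt (1964).

## Appendix B: Proofs for the Upper Bound

### B.1 Proof of Proposition 2

Let $\nu_j$ put mass $w_k/n$ at $S_{j,k}$ for each $k$. Then $\mathbb E\nu_j=\mathrm ds/n$, and $\nu=\sum_j\nu_j$ is a probability measure. Put $\rho=\sqrt{\log n/n}$.

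**Concentration.** Let $a_j:[0,1]\to\mathbb R^p$ be fixed measurable functions bounded by one. With probability at least $1-n^{-3}$,

$$\sup_s\Big\|\sum_j\int_{[0,s)}a_j\,\mathrm d\nu_j-\frac1n\sum_j\int_0^sa_j\Big\|\le C\rho.\tag{2}$$

Indeed, for fixed $s$ the expression is a sum of $n$ independent centered vectors of norm at most $2/n$. Its expected norm is at most $2/\sqrt n$. By the bounded differences inequality, the norm exceeds its mean by $t$ with probability at most $e^{-nt^2/2}$. Take a union bound over $s\in\{0,1/n,\dots,1\}$. The same estimate for the scalar functions $a_j=1$ bounds the mass of $\nu$ between grid points, which gives (2).

Define

$$y_i(s)=\Phi(s)^{-1}\sum_{k:\,S_{i,k}<s}w_kf_i(S_{i,k}).$$

This function is bounded by $C$, depends only on the key of $i$, and satisfies

$$y_i(s)=n\int_{[0,s)}\nabla\ell_i(\vartheta)\,\mathrm d\nu_i-\tau\int_0^s\nabla^2\bar\ell(\vartheta)\,y_i.$$

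Apply (2) to $a_j=\nabla\ell_j(\vartheta)$. For each $i$, also apply it to a constant multiple of $a_j=\nabla^2\ell_j(\vartheta)y_i$ for $j\ne i$, conditionally on the key of $i$. The omitted term $j=i$ is $O(1/n)$. All these estimates hold together with probability at least $1-2n^{-2}$.

**Comparison with SGD.** Fix $i$ and $\varepsilon$, and let $x_t=(n/\tau)\partial_\varepsilon\theta_t$. In epoch $k$,

$$x_{t+1}=x_t+w_k\mathbf 1_{i\in\mathcal B_t}\nabla\ell_i(\theta_t)-\frac{\tau w_k}{n}\sum_{j\in\mathcal B_t}(1-\varepsilon\mathbf 1_{j=i})\nabla^2\ell_j(\theta_t)x_t.$$

In particular, $\|x_t\|\le C$. Each use $(j,k)$ of an example contributes one increment to $\theta$ and one to $x$. Let $\theta(s)$ and $x(s)$ be the sums of the increments with $S_{j,k}<s$.

The iterate actually used by $(j,k)$ differs from $\theta(S_{j,k})$ by $O(B/n)$. The same holds for $x$, unless $j$ shares its batch with $i$. These exceptional uses have total $\nu$-mass at most $B/n$. Therefore

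$$\theta(s)=-\tau\sum_j\int_{[0,s)}\nabla\ell_j(\theta)\,\mathrm d\nu_j+O(B/n),$$

$$x(s)=n\int_{[0,s)}\nabla\ell_i(\theta)\,\mathrm d\nu_i-\tau\sum_j\int_{[0,s)}\nabla^2\ell_j(\theta)x\,\mathrm d\nu_j+O(B/n).$$

On the concentration event, the first equation gives

$$\|\theta(s)-\vartheta(s)\|\le C\rho+C\int_{[0,s)}\|\theta-\vartheta\|\,\mathrm d\nu.$$

The discrete Grönwall inequality yields $\|\theta-\vartheta\|\le C\rho$. The second equation then gives the same integral inequality for $x-y_i$. Thus $\|X_i(\varepsilon)-y_i(1)\|\le C\rho$ for all $i$ and $\varepsilon$. Off the event, the error is at most $C$. This proves the first claim.

**Analyticity.** By the existence theorem for holomorphic differential equations, $\vartheta$ extends to a disc of radius $c$ around each point of $[0,1]$ and stays within distance $1$ of the real ball. On these discs, $\Phi$ solves a linear equation with bounded coefficients. Hence $f_i$ is holomorphic and bounded by $C$ on a fixed ellipse with foci $0$ and $1$. Cauchy's formula bounds the norm of its $m$-th Chebyshev coefficient by $Ce^{-cm}$. Truncating the series proves the second claim. ∎

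### B.2 Proof of Theorem 5

The construction proceeds in rounds $j=0,1,\dots$. At the start of round $j$, epoch $k$ holds a dyadic interval $I_k^j\subset[k-1,k]$ of length $2^{-j}$ and a bias $b_k^j\in[-1,1]$. Initially $b_k^0=0$. A sign $\xi_k^j$ selects the right half of the interval if it is $+1$, and the left half otherwise. The intervals shrink to the point $U_k$.

Let $\mu_k^j(h)$ be the average of $h$ against the symmetric triangular density on $I_k^j$. If $F$ is a primitive of $h$, then

$$\operatorname{avg}_{I_k^{j+1}}F-\operatorname{avg}_{I_k^j}F=2^{-j-2}\,\xi_k^j\,\mu_k^j(h).\tag{3}$$

**Each parity class detects every function.** Let $G$ be the set of odd epochs or the set of even epochs. The intervals $[k-1,k+1)$, over all integers $k$ of that parity, tile $\mathbb R$. On each tile, $|h|$ is at most $|\mu_k^j(h)|$ plus the oscillation of $h$ there. Here we set $\mu_k^j=0$ for $k\notin\{1,\dots,K\}$. Integrating and summing gives

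$$\sum_{k\in G}|\mu_k^j(h)|\ge\tfrac12\|h\|_1-\mathrm{TV}(h)\ge4\,\mathrm{TV}(h).\tag{4}$$

**Rounding.** List $G$ as $k_1<k_2<\cdots$, and put $p_l=\sum_{m\le l}(1+b^j_{k_m})/2$. Draw $Z$ uniformly from $[0,1)$, independently for each class and round. Set

$$\xi^j_{k_l}=2\big(\lfloor Z+p_l\rfloor-\lfloor Z+p_{l-1}\rfloor\big)-1.$$

Given the previous rounds, $\xi_k^j$ has mean $b_k^j$. The partial sums of $\xi^j-b^j$ along $G$, including the empty sum, lie in $(2Z-2,2Z]$. Define the rounding error

$$r_G^j(h)=\sum_{k\in G}(\xi_k^j-b_k^j)\,\mu_k^j(h).$$

The sequence $(\mu_k^j(h))_{k\in G}$, padded with a zero at each end, has variation at most $\mathrm{TV}(h)$. Subtract the midpoint $2Z-1$ from the partial sums and sum by parts. This gives

$$|r_G^j(h)|\le\mathrm{TV}(h).\tag{5}$$

**Correction.** Let $G'$ be the other class. By (4) and (5),

$$|2r_{G'}^j(h)|\le\tfrac12\sum_{k\in G}|\mu_k^{j+1}(h)|\qquad(h\in\mathcal H).$$

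The Hahn–Banach theorem in $\ell_1(G)$ provides numbers $|\beta_k|\le1/2$ such that

$$\sum_{k\in G}\beta_k\,\mu_k^{j+1}(h)=-2r_{G'}^j(h)\qquad(h\in\mathcal H).\tag{6}$$

Fix one such choice for each of the finitely many sign histories. Let $\mathcal G$ be the $\sigma$-field generated by all signs before round $j$ and the signs of $G$ in round $j$. For $k\in G$, set

$$b_k^{j+1}=\beta_k-\mathbb E[\beta_k\mid\mathcal G]\in[-1,1].$$

The functionals $\mu_k^{j+1}$ with $k\in G$ are $\mathcal G$-measurable. Also $\mathbb E[r_{G'}^j(h)\mid\mathcal G]=0$, because the two classes are rounded independently. Subtracting the conditional expectation of (6) shows that $b^{j+1}$ also satisfies (6).

**Uniformity.** For $k\in G$, we have $\mathbb E[\xi_k^{j+1}\mid\mathcal G]=\mathbb E[b_k^{j+1}\mid\mathcal G]=0$. The field $\mathcal G$ contains all earlier signs of epoch $k$, and the first sign is fair. The signs of each epoch are therefore independent and fair, so $U_k$ is uniform.

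**Exactness.** Let $r^j$ be the sum of the two rounding errors, with $r^{-1}=0$. Equation (6) gives $\sum_k\xi_k^j\mu_k^j=r^j-2r^{j-1}$. Summing (3), we obtain

$$\sum_k\operatorname{avg}_{I_k^{m+1}}F-\int_0^KF=\sum_{j=0}^m2^{-j-2}(r^j-2r^{j-1})(h)=2^{-m-2}r^m(h).$$

By (5), the right side tends to zero. Continuity of $F$ finishes the proof. ∎

### B.3 Proof of Lemma 6

All constants in this proof are absolute. Put $T(\varphi)=q(\sin^2(\varphi/2))$, an even trigonometric polynomial of degree at most $d$. Let $w(\varphi)=w_k$ on $[\varphi_{k-1},\varphi_k)$. Then

$$\|h\|_1=\tfrac12\int_0^\pi w\,|T|\sin\varphi\,\mathrm d\varphi.$$

Divide $[0,\pi)$ into $d$ equal intervals $A_1,\dots,A_d$. Define

$$\omega_i=\sup_{A_i}w,\qquad M_i=\sup_{A_i}\big(|T|+|T'|/d\big),\qquad a_i=d\int_{A_i}|T|.$$

A log-concave sequence is unimodal, so $\mathrm{TV}(w^2\mathbf 1_{A_i})=2\omega_i^2$. Hence

$$\mathrm{TV}(h)\le(2+\pi)\sum_i\omega_i^2M_i.\tag{7}$$

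**The weights vary slowly.** Write $e(\psi)=\min\{\psi,\pi-\psi\}$. If $e(\psi)\ge\delta$, then

$$w(\varphi)\le\Big(2+\frac{|\varphi-\psi|}{e(\psi)}\Big)^2w(\psi),\qquad w(\psi)\le2\delta\sin\psi.\tag{8}$$

For the first inequality, log-concavity makes $s_k/w_k=\sum_{m=0}^{k-1}w_{k-m}/w_k$ nondecreasing in $k$. If $\varphi\ge\psi$ lie in epochs $k$ and $j$ respectively, then

$$\frac{w_k}{w_j}\le\frac{s_k}{s_j}\le\Big(\frac{\varphi_k}{\varphi_j}\Big)^2\le\Big(\frac{\varphi+\delta}{\psi}\Big)^2.$$

The case $\varphi<\psi$ follows by reversing the schedule. The second inequality follows from $w(\psi)\le\frac\delta2(\sin\psi+\delta)$ and $\sin\psi\ge2\delta/\pi$.

We will choose $\gamma\le1$, so (8) applies at the midpoint of each $A_l$. This gives $\omega_i\le C(1+|i-l|)^2\omega_l$.

**Localization.** Fix a Schwartz function $\kappa$ whose Fourier transform equals one on $[-1,1]$. Then $T$ equals its convolution with the function $x\mapsto d\cdot\kappa(d\cdot x)$. Likewise, $T'/d$ is the convolution of $T$ with $x\mapsto d\cdot\kappa'(d\cdot x)$.

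Extend $a_i$ and $\omega_i$ to all integers by reflection and periodicity. The decay of $\kappa$ and $\kappa'$ gives

$$M_i\le C\sum_{m\in\mathbb Z}(1+|m|)^{-6}a_{i+m}.$$

We also have $\omega_i^2\le C(1+|m|)^4\omega_{i+m}^2$. Any $d$ consecutive indices represent each original interval at most twice. Therefore, for some $C_2\ge1$,

$$\sum_{i=1}^d\omega_i^2M_i\le C_2\sum_{i=1}^d\omega_i^2a_i.\tag{9}$$

**Conclusion.** Take $\gamma=1/(4C_2)$. If $\psi\in A_i$ and $e(\psi)\ge\gamma/d\ge\delta$, then (8) gives $w(\psi)\sin\psi\ge c\,\omega_i^2/\delta$. Discard the two end intervals of length $\gamma/d$ and use (9):

$$\|h\|_1\ge\frac c{d\delta}\sum_i\omega_i^2(a_i-2\gamma M_i)\ge\frac{c}{2C_2\,d\delta}\sum_i\omega_i^2M_i.$$

Together with (7), this proves the lemma. ∎

### B.4 Proof of Corollary 4

The first and last epochs give $\delta\ge2\sqrt{\max(w_1,w_K)}$. Conversely, $\mathrm d\varphi/\mathrm ds=(s(1-s))^{-1/2}\le s^{-1/2}+(1-s)^{-1/2}$, so

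$$\varphi_k-\varphi_{k-1}\le\frac{2w_k}{\sqrt{s_k}}+\frac{2w_k}{\sqrt{1-s_{k-1}}}.$$

Concavity gives $s_k\ge kw_k/2$ and $w_k\le kw_1$. Thus $w_k^2/s_k\le2w_1$, and symmetrically $w_k^2/(1-s_{k-1})\le2w_K$. This proves the first claim.

The displayed schedule is concave, hence log-concave, with $w_1\asymp1/(KW)$ and $w_K\asymp1/(KD)$. Finally, the $K$ angular widths of any schedule sum to $\pi$. ∎

## Appendix C: Proofs of the Lower Bounds

### C.1 Proof of Lemma 7

Cauchy's estimate gives $|g'|\le1$ on $[-1,1]$, so both functions $g_\pm(u)=u\pm g(u)$ are nondecreasing there. By the parallelogram law, $\sum_kw_kg_\pm(u_k)$ has standard deviation at least $v$ for one of the signs. Fix that sign, and give the probe the derivative

$$\ell_b'(\theta)=\alpha\,g_\pm(\theta/\tau),\qquad0<\alpha\le\alpha_0:=(2+2/\tau)^{-1}.$$

This loss is admissible and convex on $[-\tau,\tau]$.

The other gradients are constant, and the probe moves the parameter by $O(\alpha/n)$ in total. The derivative $x_t$ from Appendix B.1 changes only at the probe's steps, by

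$$w_k\ell_b'(\theta_t)-\frac{\tau w_k}{n}(1-\varepsilon)\ell_b''(\theta_t)x_t.$$

Hence $x_t=O(\alpha)$, and uniformly in $\varepsilon$,

$$X_b(\varepsilon)=\alpha\sum_kw_kg_\pm(u_k)+O(\alpha^2/n).$$

The probe's loss and the multiset of losses are fixed, so any order-free valuation assigns the probe a constant. Bounding the supremum over datasets below by an average gives

$$\Delta(\Pi)\ge\sqrt{\operatorname{Var}X_b}\ge\alpha v-C\alpha^2/n.$$

Choose $\alpha=\min\{\alpha_0,nv/(2C)\}$. ∎

### C.2 The Exponential Term of Theorem 3(a)

Choose $b$ uniformly, and take all $\sigma_j=1$. Then (1) becomes

$$u_k=\frac{n-1}{n}S_k,\qquad S_k=s_{k-1}+w_k\frac{Bm_k}{n-1}\in J_k.\tag{10}$$

Here $m_k$ is the probe's batch index, which is uniform on $\{0,\dots,n/B-1\}$. The probability that $S_k$ lies in a given subinterval of $J_k$ is its relative length, up to $O(n^{-1/2})$.

Let $k^*$ be an epoch of angular width $\delta$, with angular midpoint $\varphi^*$. The angles within $a\le\delta/2$ of $\varphi^*$ correspond to a time interval of length $\sin\varphi^*\sin a$. In particular,

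$$w_{k^*}=\sin\varphi^*\sin(\delta/2),\qquad\sin\varphi^*\ge\sin(\delta/2)\ge\delta/\pi.$$

For a large absolute constant $L$, put $N=\lceil L/\delta\rceil$ and define

$$\Lambda(x)=\Big(\frac{\sin(Nx/2)}{N\sin(x/2)}\Big)^4,\qquad P\big(\sin^2(\varphi/2)\big)=\Lambda(\varphi-\varphi^*)+\Lambda(\varphi+\varphi^*).$$

Then $P$ is a polynomial of degree at most $2N$. For $\varphi\in[0,\pi]$,

$$0\le P\le2\min\big\{1,\ (\pi/(N|\varphi-\varphi^*|))^4\big\}.$$

**The other epochs contribute little.** Within any other epoch, angular distances to $\varphi^*$ are at least $\delta/2$ and vary by a factor of at most three. Thus

$$\sum_{k\ne k^*}w_k\max_{J_k}P\le C\int_{\delta/2}^\infty(Nx)^{-4}(\sin\varphi^*+x)\,\mathrm dx\le CL^{-4}w_{k^*}.$$

**Epoch $k^*$ fluctuates.** We have $P\ge1/2$ when $|\varphi-\varphi^*|\le1/N$. This covers a fraction $\sin(1/N)/\sin(\delta/2)\ge1/L$ of $J_{k^*}$. We have $P\le1/4$ when $|\varphi-\varphi^*|\ge\delta/4$, which covers a fraction at least $1-1/\sqrt2$.

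Fix $L$, and then take $C_0$ large. The standard deviation of $\sum_kw_kP(S_k)$ is then at least

$$w_{k^*}\big(cL^{-1/2}-CL^{-4}\big)\ge c\,\delta^2.$$

The constants so far are absolute. By its Chebyshev expansion, a polynomial of degree $m\ge1$ bounded by two on $[0,1]$ is bounded by $e^{O(m)}$ on any fixed disc. Hence $g(u)=e^{-CN}P(\frac n{n-1}u)$ satisfies the hypothesis of Lemma 7, with $v\ge ce^{-C/\delta}$. The lemma gives $\Delta\ge ce^{-C/\delta}$ after enlarging $C$. ∎

### C.3 The Polynomial Term of Theorem 3(a)

Let $n'=\lfloor(n-1)/2\rfloor$. Choose uniformly a probe $b$ and $n'$ disjoint pairs $(a_l,a_l')$ of other examples. Put $\sigma_{a_l}=-\sigma_{a_l'}=\zeta_l$ for independent fair signs $\zeta_l$. A leftover example receives $\sigma_j=0$.

Define $m_k\in\{-1,0,1\}^{n'}$ by $m_{k,l}=\mathbf 1[a_l\prec_kb]-\mathbf 1[a_l'\prec_kb]$. By (1),

$$\sum_kw_ku_k^2=\zeta^\top Q\zeta,\qquad Q=n^{-2}\sum_kw_k^3m_km_k^\top.\tag{11}$$

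The matrix $Q$ is positive semidefinite of rank at most $K$. Its diagonal entries are at most $\lambda:=n^{-2}\sum_kw_k^3$, and $\lambda\ge n^{-2}K^{-2}$.

In each epoch, the probe lies between a given pair with probability $1/3$. It shares a batch with one of them with probability $O(n^{-1/2})$. Therefore $\mathbb E\operatorname{tr}Q\ge n'\lambda/4$.

Given $Q$, the variance of (11) is

$$2\sum_{l\ne l'}Q_{ll'}^2\ge2\Big(\frac{(\operatorname{tr}Q)^2}{K}-n'\lambda^2\Big).$$

Since $n'\ge32K$, the total variance is at least $(n'\lambda)^2/(16K)\ge c/(n^2K^5)$. Lemma 7 with $g(u)=cu^2$ gives $\Delta\ge c/(nK^5)$. Averaging this bound with that of Appendix C.2 proves Theorem 3(a). ∎

### C.4 Proof of Proposition 8

Fix $b$ and take all $\sigma_j=1$. Write (10) as $S_k=\bar s_k+w_kY_k$, where $\bar s_k=\mathbb ES_k$. Each $Y_k$ equals, up to a fixed sign, a member of a family of independent symmetric variables. Also $\operatorname{Var}(Y_k^2)\ge c$. We have

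$$\sum_kw_kS_k^2=\text{const}+2\sum_kw_k^2\bar s_kY_k+\sum_kw_k^3Y_k^2.$$

By symmetry, the last two sums are uncorrelated. The variables $Y_k^2$ have nonnegative covariances. The variance is therefore at least $c\sum_kw_k^6\ge cK^{-5}$. Apply Lemma 7 with $g(u)=cu^2$, and use $n\ge K^3$. ∎

## Appendix D: Proof of Theorem 9

### D.1 The Lower Bound

Let $w_{\max}=\max_kw_k\ge1/K$, and use the multiset of signs from Appendix C.3. We exhibit two assignments with different values of $\sum_kw_ku_k^2$.

First, let the probe occupy position $n'+1$ in an epoch of weight $w_{\max}$. Give the sign $+1$ to all examples before it. Then $\sum_kw_ku_k^2\ge w_{\max}^3/16$.

Second, the mean of (11) is at most $n'\lambda\le Kw_{\max}^3/n\le w_{\max}^3/32$. Some assignment has a value no larger than this.

Choose between the two assignments with a fair coin. Lemma 7 applies with $g(u)=cu^2$ and $v\ge cK^{-3}$. Since $n\ge K^3$, it gives $\Delta\ge cK^{-3}$. ∎

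### D.2 Reduction to the Discrepancy of Triples

We may assume that $K$ is large, since $\|X_i\|\le C$. Let epoch $2k-1$ use a permutation $\pi_k$, and let epoch $2k$ use its reverse. For distinct examples $a,b,e$, put

$$\chi_k(a,b,e)=\mathbf 1[b\text{ precedes both }a\text{ and }e\text{ in }\pi_k]-\tfrac13.$$

Define

$$\mathrm{disc}=\max_i\frac1{n^2}\sum_{(a,b,e)\ni i}\ \max_{l\le K/2}\Big|\sum_{k\le l}\chi_k(a,b,e)\Big|,$$

where the outer sum runs over ordered triples of distinct examples that contain $i$. We claim that

$$\Delta\le C(1+\mathrm{disc})K^{-3}.\tag{12}$$

Put $w=1/K$ and $G_a=-\tau\nabla\ell_a$. Give example $a$ a mass $m_a$, so that its step is $\theta\mapsto\theta+wm_aG_a(\theta)$. We evaluate at $m_i=(1-\varepsilon)/n$ and $m_a=1/n$ for $a\ne i$. Then $X_i(\varepsilon)=-\tau^{-1}\partial\theta_T/\partial m_i$.

**One pair of epochs.** Let $F_k$ be the map performed by the $k$-th pair. It is holomorphic in $(\theta,m,w)$ for $\theta$ within distance $1$ of the real ball, $\|m\|_1<2$, and $|w|<1/(8\tau)$. There it moves $\theta$ by at most $1/2$. Taylor expansion in $w$ gives

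$$\begin{aligned}F_k(\theta)={}&\theta+2w\sum_am_aG_a+w^2\sum_{a,b}N_{ab}\,m_am_b\,G_b'G_a\\&+\frac{w^3}2\sum_{a,b}N_{ab}\,m_a^2m_b\,G_b''[G_a,G_a]+w^3\sum_{a,b,e}N_{abe}\,m_am_bm_e\,\Gamma_{abe}+O(w^4).\end{aligned}$$

Here $\Gamma_{abe}=G_e'G_b'G_a+G_e''[G_a,G_b]$, and $N$ counts occurrences of the indicated subsequence in the two epochs. By Cauchy's estimates, the first derivatives of the remainder in $\theta$ and $m_i$ are also $O(w^4)$, within distance $1/2$ of the real ball.

The two epochs form a palindrome. Hence $N_{aa}=1$, and $N_{ab}=2$ for $a\ne b$. For distinct $a,b,e$, we have $N_{abe}=0$ if $b$ comes first among them in $\pi_k$, and $N_{abe}=2$ otherwise. Thus $N_{abe}=\frac43-2\chi_k(a,b,e)$. Triples with a repeated index contribute $O(w^3/n)=O(w^4)$, also after differentiation. Consequently,

$$F_k=\bar F-2w^3\sum_{a,b,e\text{ distinct}}\chi_k(a,b,e)\,m_am_bm_e\,\Gamma_{abe}+O(w^4),$$

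where $\bar F$ is independent of the order and symmetric in the examples.

**The whole run.** Let $z_k=(\theta,\partial\theta/\partial m_i)$ be the state after $k$ pairs. The last display and its derivative give

$$z_k=z_{k-1}+wA(z_{k-1})+w^3P_k(z_{k-1})+O(w^4).$$

The map $A$ comes from $\bar F$, and $P_k$ comes from the sum containing $\chi_k$. On a fixed bounded convex neighbourhood of the trajectory, $A$ is bounded and Lipschitz with constant $C$. There the partial sums $Q_l=\sum_{k\le l}P_k$ are bounded and Lipschitz with constant $C\,\mathrm{disc}$.

Since $\|z_k-z_{k-1}\|\le Cw$, summation by parts gives

$$\sum_{k\le l}P_k(z_{k-1})=Q_l(z_{l-1})+\sum_{k<l}\big(Q_k(z_{k-1})-Q_k(z_k)\big)=O(\mathrm{disc}).$$

Define $\bar z_0=0$ and $\bar z_k=\bar z_{k-1}+wA(\bar z_{k-1})$. Grönwall's inequality yields $\|z_k-\bar z_k\|\le C(1+\mathrm{disc})w^3$. Because $\mathrm{disc}=O(K)$, this bound also keeps $\bar z_k$ in the neighbourhood, by induction.

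The final state $\bar z_{K/2}$ depends only on $\varepsilon$, $\ell_i$ and the multiset of losses. Its second component, multiplied by $-1/\tau$, gives an order-free valuation after setting $\varepsilon=0$ or integrating over $\varepsilon$. This proves (12).

### D.3 Permutations with Small Discrepancy

Give each example $a$ a seed $(\alpha_a,\beta_a)\in[0,1)^2$. Let $\pi_k$ sort the fractional parts $\{k\alpha_a+\beta_a\}$. For three seeds, let $H$ be the sum of $\max_l|\sum_{k\le l}\chi_k|$ over their six orderings. Then $H\le3K$.

**Independent uniform seeds give $\mathbb EH\le C\log^3K$.** For distinct $u,v\in[0,1)$,

$$\mathbf 1[u<v]=\{u-v\}-\{u\}+\{v\}.$$

Truncate each Fourier series at frequency $K^2$. The $L^2$ error is $O(1/K)$, and the absolute values of the coefficients sum to $O(\log K)$.

Multiply two such approximations and subtract the mean. This approximates $\chi$, as a function on the three-dimensional torus, within $O(1/K)$ in $L^1$. The approximant is a mean-zero trigonometric polynomial whose coefficients have absolute sum $O(\log^2K)$.

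For each $k$, the three fractional parts are independent and uniform. The approximation error therefore contributes $O(1)$ to $\mathbb EH$. For a nonzero frequency $r\in\mathbb Z^3$, the partial geometric sums in $k$ are bounded by

$$\min\big\{K,\ 1/(2\operatorname{dist}(r\cdot\alpha,\mathbb Z))\big\}.$$

This has expectation $O(\log K)$, because $r\cdot\alpha$ is uniform modulo one. The claim follows.

**A bound for every example.** Call a seed *good* if the conditional mean of $H$, given that seed, is at most $2\mathbb EH$. By Markov's inequality, good seeds have measure at least $1/2$. Draw all $n$ seeds independently and uniformly from the good set. The resulting fractional parts are almost surely distinct.

Given the seed of $i$, the average for $i$ in the definition of $\mathrm{disc}$ has mean at most $8\mathbb EH$. Changing one other seed changes this average by $O(K/n)$. By bounded differences, it exceeds its mean by $t$ with probability at most

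$$e^{-ct^2n/K^2}\le e^{-ct^2n^{1/3}}.$$

For a large constant $t$, this is less than $1/n$. A union bound over $i$ gives seeds with $\mathrm{disc}\le C\log^3K$. Equation (12) now proves Theorem 9(b). ∎
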